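# Exact Identifiability of Additive Noise Models with General Noise Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the graph of an additive noise model is determined by the joint distribution. Peters, Mooij, Janzing and Schölkopf (2014) gave a sufficient condition for noise with smooth, strictly positive densities. We give a necessary and sufficient condition, for twice continuously differentiable mechanisms and noise that is not discrete. It requires no densities, no faithfulness and no genericity. An explicit removal test finds all causal orders and structural equations that fit the distribution. The only models left out are those with an exceptional edge, which requires log-gamma, logit-beta or exponential noise together with a matching mechanism and cause. For two variables, these models are covered too. We also show that non-identifiability is not local: a distribution can have exactly two causal orders that differ by reversing an arbitrarily large complete subgraph.

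## 1. Introduction

Observational data can reveal causal structure only under assumptions on the process that generated them. A widely used assumption is that each variable equals a function of its direct causes plus independent noise. The main theorem of Peters et al. (2014) shows that the graph of such a model can usually be recovered.

That theorem leaves two questions open. Its condition is not necessary, and it does not say which other graphs fit the distribution when the condition fails. It also needs smooth positive noise densities, which excludes bounded, one-sided, zero-inflated and singular noise. Our main result, Theorem 7, addresses both questions.

Section 1.1 states the problem and Section 2 reviews earlier work. Section 3 treats two variables and then arbitrary graphs. Section 4 shows how far the answer is from a criterion on single edges. The proofs are in the appendix.

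### 1.1 Additive Noise Models

Let $V=\{1,\dots,p\}$. In a directed acyclic graph (DAG) on $V$, we write $\mathbf{PA}_j$ for the parents of $j$ and $\mathbf{ND}_j$ for its non-descendants other than $j$. A random variable is *discrete* if it almost surely lies in a countable set. Gaussian variables have positive variance.

**Definition 1.** An *additive noise model* (ANM) consists of a DAG and equations
$$X_j=f_j(X_{\mathbf{PA}_j})+N_j,\qquad j\in V,$$
with mechanisms $f_j\in C^2(\mathbb R^{\mathbf{PA}_j})$ and jointly independent noise variables $N_j$. Let $\mathcal C$ be the event that no $N_j$ falls on an atom of its law. The model is *non-degenerate* if no $N_j$ is discrete and every edge $i\to j$ is *active*, meaning that
$$\mathbb P\big(\partial_if_j(X)\ne0,\ \mathcal C\big)>0 .$$

For noise with positive densities, non-degeneracy says that no mechanism is constant in an argument. This is causal minimality.

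Superfluous edges can always be added to a model. We therefore call the graph $\mathcal G_0$ of an ANM *identifiable* if every ANM that generates the same law $\mathcal L(X)$ has a graph containing $\mathcal G_0$. An order $\pi(1),\dots,\pi(p)$ of the nodes is *valid* if $\mathcal L(X)$ is generated by an ANM whose edges all point forward in that order. The competing models may have arbitrary noise and need not be non-degenerate.

**Problem 2.** Given a non-degenerate ANM, find all valid orders and decide whether its graph is identifiable.

## 2. Existing Results

### 2.1 Sufficient Conditions: Restricted Additive Noise Models

Hoyer et al. (2009) showed that a smooth bivariate model with positive densities can be reversed only if it solves a certain differential equation. Zhang and Hyvärinen (2009) showed, under a further non-vanishing assumption, that the solutions fall into five classes.

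Peters et al. (2014) call a model with $C^3$ mechanisms and smooth positive densities *restricted* if the following holds. For each edge $i\to j$ and each set $S$ with
$$\mathbf{PA}_j\setminus\{i\}\subseteq S\subseteq\mathbf{ND}_j\setminus\{i\},\tag{1}$$
the model of $(X_i,X_j)$ given $X_S=s$ violates the differential equation for some $s$. Since conditional laws are defined up to null sets, we read this as a set of $s$ of positive probability. Their Theorem 27 (Theorem 28 in the journal version) states that causally minimal restricted models are identifiable. Peters (2014) weakened positivity in the passage from two variables to many, while keeping densities. Ni (2026) surveys later developments.

### 2.2 Exact Conditions: Linear and Partially Linear Models

Linear models with non-Gaussian noise are identifiable among linear models (Shimizu et al., 2006). Hoyer et al. (2008) described the equivalent linear models for arbitrary noise.

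The work closest to ours is Rothenhäusler et al. (2018). They consider Gaussian noise and mechanisms that are sums of univariate functions. Within this class, the valid orders are those that satisfy a list of pairwise constraints. Under faithfulness, equivalent graphs are connected by reversals of single covered linear edges. Proposition 10 shows that neither kind of description extends to general ANMs.

## 3. Identifiability of Additive Noise Models with General Noise

### 3.1 Bivariate Additive Noise Models

**Theorem 3.** Let $Y=f(X)+N$ be a non-degenerate ANM with graph $X\to Y$. There is a $g\in C^2(\mathbb R)$ with $X-g(Y)$ independent of $Y$ if and only if $(X,Y)$ has a density proportional to one of the following functions. Here $u=e^{\lambda x}$ and $w=e^{\kappa y}$ with $\lambda\kappa\neq0$.

- **I.** A bivariate Gaussian density with non-zero correlation.
- **II.** $\exp(ax+by-c_1u-c_2w-c_3uw)$, with $c_1,c_2\ge0$ and $c_3>0$.
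- **III.** $e^{ax+by}(c_0+c_1u+c_2w+c_3uw)^{-r}$, with $r>0$, all $c_i\ge0$ and $c_0c_3\ne c_1c_2$.
- **IV.** $e^{ax+by}\,1\{b(y-F(x))<0\}$, with $b\neq0$ and $F$ a $C^2$ diffeomorphism of $\mathbb R$.

**Proof.** See Appendix A.2.

Up to a shift, the noise is *log-gamma* in type II, with density proportional to $\exp(bn-e^{\kappa n})$. It is *logit-beta* in type III, with density proportional to $e^{bn}(1+e^{\kappa n})^{-r}$. It is *exponential*, possibly reflected, in type IV. Up to constants, the three mechanisms are
$$-\frac1\kappa\log(c_2+c_3u),\qquad\frac1\kappa\log\frac{c_0+c_1u}{c_2+c_3u},\qquad F(x).\tag{2}$$

Types I–III correspond to the classes of Zhang and Hyvärinen (2009). Type IV is infinite-dimensional and is invisible under positivity. Up to transformations of the coordinates, such densities also occur in the theory of conditionally specified distributions (Arnold et al., 1999). The point of Theorem 3 is that the list is complete without any assumption of a density.

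Discrete noise has to be excluded.

**Example 4.** Let $U$ be uniform on $[0,1]$ and let $K,K'$ be fair Bernoulli variables, all independent. Put $X=U+2K$ and $Y=U+2K'$. Take a smooth $f$ that equals $x$ on $[0,1]$ and $x-2$ on $[2,3]$. Then $Y=f(X)+2K'$ and $X=f(Y)+2K$ are both ANMs, and $(X,Y)$ has no density.

### 3.2 From Bivariate to Multivariate Models

Fix a non-degenerate ANM with graph $\mathcal G_0$, and number the nodes in a topological order. Call a node *Gaussian* if its noise is Gaussian, without loss of generality with mean zero. For each other node fix a point $n_j\in\operatorname{supp}N_j$.

**Definition 5.** An edge $i\to j$ is *exceptional* if there is a set $S$ as in (1) with the following property. For almost every $s$ with $\mathbb P(\partial_if_j(X)\ne0,\ \mathcal C\mid X_S=s)>0$, the law of $(X_i,X_j)$ given $X_S=s$ is of type II, III or IV.

An edge into $j$ can thus be exceptional only if $N_j$ is log-gamma, logit-beta or exponential. Even then, the mechanism must have the form (2) in $x_i$, and the conditional law of $X_i$ must match it.

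As in the algorithm of Mooij et al. (2009), we build an order from its end. Removing a node that has children can make the remaining noise variances depend on other variables, so we need a slightly larger class of models. A *system* on $B\subseteq V$ has one equation for each $j\in B$:
$$
\begin{aligned}
X_j&=f_j(X_{\mathbf{PA}_j})+N_j &&\text{if $j$ is not Gaussian, where }\mathbf{PA}_j\subseteq B,\\
X_j&=h_j(X_{B_{<j}})+v_j(X_{B_{<j}})^{1/2}Z_j&&\text{if $j$ is Gaussian.}
\end{aligned}
$$
Here $B_{<j}=\{i\in B:i<j\}$, the functions $h_j$ and $v_j\ge\operatorname{var}N_j$ are $C^2$, the $Z_j$ are standard Gaussian, and all noise variables are independent. The law generated by a system has support
$$\Sigma_B=\{x\in\mathbb R^B:\ x_j-f_j(x)\in\operatorname{supp}N_j\text{ for all non-Gaussian }j\in B\}.$$
We start with $B=V$, $h_j=f_j$ and $v_j=\operatorname{var}N_j$.

**Definition 6.** A node $k\in B$ is *removable* if it has no non-Gaussian child in $B$ and one of the following holds on $\Sigma_B$. In both cases $j$ runs over the Gaussian nodes of $B$ with $j>k$.

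- **(a)** The node $k$ is not Gaussian, and each $h_j$ and $v_j$ is unchanged when $x_k$ is replaced by $f_k(x)+n_k$.
- **(b)** The node $k$ is Gaussian, $\partial_kv_j=\partial_k^2h_j=0$ for each $j$, and
$$\frac1{v_k}+\sum_j\frac{(\partial_kh_j)^2}{v_j}\quad\text{is constant.}\tag{3}$$

*Removing* $k$ produces a system on $B\setminus\{k\}$ and records an equation for $X_k$. In case (a), we make the substitution and record the original equation of $X_k$.

In case (b), let $\bar h_j$ and $\bar v_j$ be the values of $h_j$ and $v_j$ at $x_k=0$, and put $a_j=h_j|_{x_k=1}-\bar h_j$. Start with $\hat x=h_k$ and $\omega=1/v_k$. For each $j$ in increasing order, carry out these four updates from left to right:
$$
h_j\leftarrow\bar h_j+a_j\hat x,\qquad v_j\leftarrow\bar v_j+\frac{a_j^2}{\omega},\qquad\omega\leftarrow\omega+\frac{a_j^2}{\bar v_j},\qquad\hat x\leftarrow\hat x+\frac{a_j(x_j-h_j)}{\bar v_j\,\omega}.\tag{4}
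$$
Then record $X_k=\hat x(X_{B\setminus\{k\}})+\tilde N_k$, where $\tilde N_k$ is centered Gaussian with precision (3). The updates are the usual Gaussian arc reversals (Shachter and Kenley, 1989), with coefficients that depend on earlier variables.

**Theorem 7.** Let $\mathcal L(X)$ be generated by a non-degenerate ANM with graph $\mathcal G_0$.

1. Let $\pi$ be an order in which every exceptional edge points forward. Then $\pi$ is valid if and only if $\pi(p),\pi(p-1),\dots,\pi(1)$ can be removed in turn. In that case the recorded equations form an ANM for $\mathcal L(X)$. Every ANM for $\mathcal L(X)$ with this order has the same mechanisms, almost surely and up to additive constants.
2. Suppose that no edge is exceptional. Then $\mathcal G_0$ is identifiable if and only if every sequence of $p$ removals removes each node after all of its children in $\mathcal G_0$.

**Proof.** See Appendix A.3.

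The first removal of a node that still has children already gives useful sufficient conditions.

**Corollary 8.** Consider a non-degenerate ANM with graph $\mathcal G_0$.

1. Suppose that no edge is exceptional and $\mathcal G_0$ is not identifiable. Then there are a set $B$ closed under taking parents and a Gaussian node $k\in B$ with the following properties. The node $k$ has children in $B$, and all of them are Gaussian. On $\Sigma_B$, their mechanisms are affine in $x_k$, and the sum of $(\partial_kf_j)^2/\operatorname{var}N_j$ over them is constant.
2. If no node with parents has Gaussian, log-gamma, logit-beta or exponential noise, then $\mathcal G_0$ is identifiable.
3. If the model is restricted, then $\mathcal G_0$ is identifiable.

**Proof.** See Appendix A.4.

Part 3 recovers the main theorem of Peters et al. (2014). The next example shows that Theorem 7 is strictly stronger even for smooth positive densities.

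## 4. The Set of Valid Orders

A model can be identifiable although a node with children passes the independence test for a sink.

**Example 9.** Let $X_0$ be neither discrete nor Gaussian. With standard Gaussian noise, put
$$X_1=N_1,\qquad X_2=\cos(X_0)X_1+N_2,\qquad X_3=\sin(X_0)X_1+N_3 .$$
Given $X_0$, the model is linear Gaussian, so it is not restricted.

Node 1 is removable, since (3) equals 2. After its removal, (3) equals $(1+\sin^2x_0)/2$ for node 2 and $(1+\cos^2x_0)/2$ for node 3, and $v_2$ depends on $x_0$. No further removal is possible. If instead one of the nodes 2 and 3 is removed first, the other is the only removable node. By Theorem 7, the graph is identifiable. The RESIT algorithm of Peters et al. (2014) may nevertheless choose node 1 as a sink, even with an independence oracle.

When a second valid order exists, it can be far from the first.

**Proposition 10.** For every $p\ge3$ there is a non-degenerate ANM on $\{0,1,\dots,p\}$, with a complete graph, a smooth positive density and no exceptional edge, whose only valid orders are $(0,1,\dots,p)$ and $(0,p,\dots,1)$.

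**Proof.** See Appendix A.5.

The valid orders therefore need not be the linear extensions of a partial order. Nor can one decide identifiability by testing all reversals of a bounded number of edges.

Finally, the hypothesis on exceptional edges cannot be deleted from Theorem 7. An edge of type IV can destroy the identifiability of edges that are not special in any way.

**Example 11.** Take any non-degenerate ANM with a positive $C^2$ density $e^L$, and a node $k$ with $\sup|\partial_kL|<a<\infty$. One instance is $X_2=\sin X_1+N_2$ with Cauchy variables $X_1,N_2$ and $k=1$. Let $E,E'$ be independent standard exponential noise variables. Add the node
$$X_{p+1}=-aX_k-L(X)+E,$$
a version of the auxiliary variable in slice sampling (Neal, 2003). The joint density becomes
$$e^{-ax_k-x_{p+1}}\,1\{ax_k+L(x)>-x_{p+1}\}.$$
The constraint has the form $x_k>g(x_{V\setminus\{k\}},x_{p+1})$ with $g\in C^2$. Hence $X_k-g$ is exponential with rate $a$ and independent of the other variables.

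Now add $X_{p+2}=g(X_{V\setminus\{k\}},X_{p+1})+E'/a$. The resulting law is invariant under exchanging $X_k$ and $X_{p+2}$. It is therefore also generated by an ANM in which $k$ has no children.

## 5. Discussion and Future Work

In the absence of exceptional edges, all ambiguity in an additive noise model comes from Gaussian arc reversals. These may pass through models with non-constant noise variances, provided that the variances are constant again at the end. This explains why the ambiguity need not be visible in any single edge.

For three or more variables, we have not determined the valid orders that reverse an exceptional edge. Example 11 shows that such a description would have to include extensions of very general models. Our results concern the population distribution and require $C^2$ mechanisms in both the true and the competing model. The search over removal sequences may take exponential time, and we make no claim about finite samples.

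## Appendix A. Proofs

### A.1 Some Lemmata

When two ANMs generate $\mathcal L(X)$, we regard the noise variables of both as functions of $X$.

**Lemma 12.** Suppose that two ANMs generate $\mathcal L(X)$.

- (a) Their events $\mathcal C$ agree almost surely.
- (b) If they have a common order, then the two mechanisms of each node differ almost surely by a constant, and their gradients agree almost surely on $\mathcal C$.

**Proof.** (a) The two noise vectors are related by a $C^2$ diffeomorphism. A level set of a noise variable of the second model is therefore locally a graph over $p-1$ noise coordinates of the first. It is null for any product of non-atomic measures. Since there are only countably many atoms, the first event is almost surely contained in the second. The converse follows by symmetry.

(b) The conditional law of a node given its predecessors determines the mechanism up to a constant, because no probability measure is invariant under a non-zero shift. In noise coordinates, the difference of the mechanisms is thus constant on the product of the supports of the non-atomic parts. These supports have no isolated points, so all partial derivatives vanish on their product. ∎

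Part (a) of the next lemma is a classical argument on Gaussian conditionals (Bhattacharyya, 1943). Part (b) uses the standard method for Levi-Civita equations.

**Lemma 13.** Let the law of $Y$ given $X$ be Gaussian, with variance bounded away from zero.

- (a) If the same holds for $X$ given $Y$, then $(X,Y)$ has a Gaussian density.
- (b) If $X=g(Y)+M$ with $g$ continuous and $M$ independent of $Y$, then $X$ and $Y$ are independent or $(X,Y)$ has a Gaussian density.

**Proof.** Write the conditional density of $Y$ as $\exp(\theta_0(x)+\theta_1(x)y-\theta_2(x)y^2)$. Both this density and $\theta_2$ are bounded.

(a) The joint density is positive almost everywhere, and its logarithm is quadratic in each variable separately. Evaluating at three generic values of $y$ shows that it is a polynomial of degree at most two in each variable. The coefficients of $y^2$ and $x^2$ are bounded polynomials, hence constant. The total degree is therefore two.

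(b) Assume that $X$ and $Y$ are dependent, so $g$ is not constant, and normalize $g(0)=0$. Bayes' formula expresses the law of $g(y)+M$ for almost every $y$, and by weak continuity for every $y$. All these laws are equivalent to $\mathcal L(X)$. Since $g(\mathbb R)$ is a non-trivial interval, all translates of $\mathcal L(M)$ are equivalent. Averaging them shows that $\mathcal L(M)$ is equivalent to Lebesgue measure.

Let $\mu$ be the log-density of $M$, and put $\Delta_t\mu=\mu(\cdot-t)-\mu$. Modulo null sets,
$$\Delta_{g(y)}\mu=y\theta_1-y^2\theta_2+c(y)\qquad\text{for every }y.\tag{5}$$
The space $W=\operatorname{span}(1,\theta_1,\theta_2)$ is spanned by $1$ and finitely many functions $\mu(\cdot-t)-\mu(\cdot-t')$ with $t,t'$ interior to $g(\mathbb R)$. Small translates of these functions lie in $W$. Hence $W$ is translation invariant, and it contains every $\Delta_t\mu$.

Translation is continuous for local convergence in measure, so it acts on $W$ by a matrix exponential. By Fubini's theorem, $W$ consists of exponential polynomials.

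If the bounded function $\theta_2$ were not constant, $W$ would be spanned by $1$, $\cos\gamma x$ and $\sin\gamma x$ for some $\gamma\ne0$. With $T=2\pi/\gamma$, we would have $\Delta_t\Delta_T\mu=0$ for all $t$. Then $\Delta_T\mu$ would be constant, contradicting the integrability of $e^\mu$.

Thus $\theta_2$ is constant, and $\theta_1$ is not. So $W=\operatorname{span}(1,\theta)$, where $\theta=x$ or $\theta=e^{\lambda x}$. Let $A(t)$ be the coefficient of $\theta$ in $\Delta_t\mu$. By (5), $A$ takes every real value. Since differences commute, $A(t)\Delta_s\theta=A(s)\Delta_t\theta$. For $\theta=e^{\lambda x}$ this makes $A$ a multiple of $e^{-\lambda t}-1$, which is not surjective.

Hence $\theta=x$ and $A$ is linear. Subtracting a quadratic from $\mu$ leaves a measurable function with constant differences, which is affine almost everywhere. So $M$ is Gaussian and (a) applies. ∎

### A.2 Proof of Theorem 3

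Each of the four types admits a backward model. The function $g$ is affine in type I and is $F^{-1}$ in type IV. In types II and III it is given by (2) with the roles of the variables exchanged.

For the converse, let $P=\mathcal L(X,Y)$ and put
$$n=y-f(x),\qquad m=x-g(y).$$
Both $(x,n)$ and $(y,m)$ are area-preserving $C^2$ charts of $\mathbb R^2$, and $P$ is a product measure in each. Write $P_x,P_n,P_y,P_m$ for the four marginals and $\Sigma_x,\Sigma_n,\Sigma_y,\Sigma_m$ for their supports. The support of $P$ is
$$\Sigma=\{x\in\Sigma_x,\ n\in\Sigma_n\}=\{y\in\Sigma_y,\ m\in\Sigma_m\}.$$
The differentials of $x,n,y,m$ are pairwise independent exactly on
$$\Omega=\{(x,y):f'(x)g'(y)\notin\{0,1\}\}.$$
There the four functions form a planar web. Gyotoku (2026) studies independence-preserving maps from this viewpoint, assuming positive continuous densities.

By Lemma 12(a), conditioning on $\mathcal C$ preserves both product structures. **Until the last part of the proof, we therefore assume that the four marginals have no atoms.** Their supports then have no isolated points, and $f'\neq0$ somewhere on $\Sigma_x$.

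We first record a standard regularity argument for functional equations (see Járai, 2005).

**Lemma 14.** Suppose that continuous functions satisfy $l_1(x)+l_2(n)=l_3(y)+l_4(m)$ near $z\in\Omega$. Then each is $C^2$ near the corresponding coordinate of $z$.

**Proof.** Let $l$ be continuous, let $\chi(s,t)$ be $C^2$ with $\partial_t\chi\ne0$, and let $\psi(s,t)$ be $C^1$ with compact support in $t$. Substituting $\chi$ for $t$ shows that $\int l(\chi(s,t))\psi(s,t)\,dt$ is $C^1$ in $s$.

Take $(s,t)=(x,n)$ and integrate the equation against a smooth bump function of $t$. The observation, with $\chi=y$ and $\chi=m$, shows that $l_1$ is $C^1$. By symmetry so are the other three functions. Now differentiate under the integrals and apply the observation to $l_3'$ and $l_4'$. This shows that $l_1$ is $C^2$, and the others follow in the same way. ∎

The next lemma produces the densities. We use the Lebesgue–Besicovitch theorem (Evans and Gariepy, 1992, Sections 1.6–1.7). For Radon measures $P,Q$ on $\mathbb R^d$, the ratio $Q(B(z,r))/P(B(z,r))$ converges $P$-almost everywhere, as $r\to0$, to the finite density of the $P$-absolutely continuous part of $Q$. Also, $P$-almost every point is a Lebesgue point of a given $P$-integrable function.

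Taking $Q$ to be Lebesgue measure shows that $P(B(z,r))\ge c(z)r^d$ for small $r$, with $c(z)>0$. Consequently, for $P$-almost every $z$ and every $K>1$,
$$P(B(z,Kr))\le K^{d+1}P(B(z,r))\quad\text{for some sequence }r\to0.\tag{6}$$

**Lemma 15.** Let $z\in\Sigma\cap\Omega$. Then each of the four marginals has a positive $C^2$ density near the corresponding coordinate of $z$.

**Proof.** *Step 1: comparison with other product measures.* Choose a neighborhood $W=\{x\in I,\ n\in J\}$ of $z$ on which each pair of the four functions is a bi-Lipschitz chart. For such a pair $(s,t)$, let $Q_{st}$ be the measure on $W$ that equals $P_s\otimes P_t$ in that chart.

There is a $C>1$ with the following property for every $z'\in W$ and all small $r$. In each chart, the square of half-side $Cr$ around $z'$ contains $B(z',r)$ and is contained in $B'=B(z',C^2r)$. Using the two product structures, $P(B(z',r))^2$ is at most the product of the four marginal masses of the sides. Regrouping these four factors gives
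$$P(B(z',r))^2\le Q_{xy}(B')\,Q_{nm}(B'),\qquad P(B(z',r))^2\le Q_{ny}(B')\,Q_{xm}(B').$$
Divide by $P(B')^2$ and use (6). The four limits of $Q_{st}(B')/P(B')$ are finite, so all are positive, $P$-almost everywhere. Hence $P|_W$ is absolutely continuous with respect to each $Q_{st}$.

*Step 2: $P_n$ looks the same near many points.* Write $\|\cdot\|_r$ for total variation on $[-r,r]$. Since $P|_W\ll Q_{xy}$, the measure $P_n(\cdot-f(x))$ has a $P_y$-density on $f(x)+J$ for $P_x$-almost every $x\in I$. Consider the Lebesgue points of these densities. At $P$-almost every point of $W$ there is a number $\tau\in(0,\infty)$ with
$$\|P_n(n+\cdot)-\tau P_y(y+\cdot)\|_r=o\big(P_y[y-r,y+r]\big)\qquad(r\to0).\tag{7}$$
This is a Borel condition on $(n,y)\in\Sigma_n\times\Sigma_y$, since $\tau$ must be the limiting ratio of the masses.

Suppose that some Lebesgue-null set $T\subseteq J$ has $P_n(T)>0$. Since $P|_W\ll Q_{ny}$, Fubini's theorem gives a single $y$ for which (7) holds for all $n$ in a set $E\subseteq T$ with $P_n(E)>0$. By the theorems of Egorov and Lusin, we may assume that $E$ is compact, that (7) is uniform on $E$, and that $\tau$ is continuous on $E$.

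Choose a $P_n$-density point of $E$ at which (6) holds, and translate it to $0$. Then there are an $r>0$ and a multiple $\rho$ of the translated measure with $\rho[-r,r]=1$ and
$$\rho([-4r,4r]\setminus E)\le\tfrac1{10},\qquad|\rho(A+e)-\rho(A)|\le\tfrac1{10}\tag{8}$$
for all Borel sets $A\subseteq[-4r,4r]$ and all $e\in E\cap[-4r,4r]$.

*Step 3: absolute continuity.* We use the familiar principle that the differences of an almost invariant set form a group (compare Fournier, 1977). Put
$$D=\{e-e':e,e'\in E\cap[-2r,2r]\}\cap[-r,r],\qquad E_0=E\cap[-r,r].$$
By (8), a shift by an element of $D$ changes the mass of a subset of $[-2r,2r]$ by at most $2/10$. Also $\rho(E_0)\ge9/10$.

If $t,t'\in D$ and $|t+t'|\le r$, then $\rho(E_0+t+t')\ge1/2$. So this set meets $E$, and $t+t'\in D$. The set $D$ is closed and symmetric. It contains arbitrarily small positive numbers, because $\rho$ has no atoms. Hence $D=[-r,r]$, and $\rho(E_0+t)\ge7/10$ for all $|t|\le r$. But $\int\rho(E_0+t)\,dt=0$, because $E_0$ is Lebesgue-null.

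This contradiction shows that $P_n$ is absolutely continuous on $J$. For a Lebesgue-null set $A$ near $y(z)$ and a small interval $H$ around $m(z)$, it follows that
$$P_y(A)P_m(H)\le P(W\cap\{y\in A\})=0.$$
Thus $P_y$ is absolutely continuous near $y(z)$. The same holds for $P_m$ and $P_x$ by symmetry.

*Step 4: positivity and smoothness.* Suppose that non-negative, locally square-integrable functions satisfy
$$q_1(x)q_2(n)=q_3(y)q_4(m)\tag{9}$$
almost everywhere near $z$, and that none vanishes almost everywhere near its coordinate of $z$. Integrate (9) over a small interval of $n$, with $x$ fixed. The two factors on the right depend continuously on $x$ as elements of $L^2(dn)$. This follows by approximation with continuous functions, since $y$ and $m$ have non-zero $n$-derivatives. Hence $q_1$ has a continuous version, and by symmetry so do the others.

Apply this to the square roots of the four densities, and to the indicators of the sets where they are positive. The densities have continuous versions. The indicators are almost everywhere constant near $z$, so the densities are positive almost everywhere there.

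If the density of $P_x$ vanished at $x(z)$, the product of those of $P_y$ and $P_m$ would vanish along a segment of the line $x=x(z)$. This is impossible, since $y$ and $m$ are both coordinates on that segment. By symmetry all four densities are positive at $z$. Lemma 14 now applies to their logarithms. ∎

**Lemma 16.** The set $\Sigma\cap\Omega$ is not empty.

**Proof.** We first show that if $(x,y)\in\Sigma$ and $f'(x)\neq0$, then $y$ is interior to $\Sigma_y$. Two-sided accumulation points are dense in $\Sigma_m$. Choose one, $m'$, so close to $m$ that $f'\ne0$ at $x'=g(y)+m'$. Since $g(y)+\Sigma_m\subseteq\Sigma_x$, the point $x'$ is a two-sided accumulation point of $\Sigma_x$. Since $f(\Sigma_x)+y-f(x')\subseteq\Sigma_y$, the point $y$ is one of $\Sigma_y$. The same applies to every $y'\in\Sigma_y$ near $y$, using the point $(g(y')+m,y')$. Hence $\Sigma_y$ has no gap near $y$. Symmetrically, $g'(y)\ne0$ implies that $x$ is interior to $\Sigma_x$.

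Now suppose that $f'g'\in\{0,1\}$ on $\Sigma$, and that the value 1 occurs at a point with $n=n_1$. The set
$$\{x\in\Sigma_x:f'(x)g'(f(x)+n_1)=1\}$$
is non-empty, closed and open, so it is $\mathbb R$. Thus $g(f(x)+n_1)-x$ is constant, which makes $f$ and $g$ diffeomorphisms of $\mathbb R$. It follows that $f'g'=1$ on all of $\Sigma$. So $m$ is constant along each level curve of $n$ in $\Sigma$, and following the curve to $y=0$ gives $n=-f(g(0)+m)$. Therefore $N$ is independent of $Y$ as well as of $X$. The characteristic functions then satisfy $\varphi_{f(X)}=\varphi_{f(X)}|\varphi_N|^2$. This makes $N$ constant, a contradiction.

It remains to exclude $f'g'=0$ on $\Sigma$. Take $x_0\in\Sigma_x$ with $f'(x_0)\ne0$, and any $y\in f(x_0)+\Sigma_n$. For all $y'$ near $y$, the point $(x_0+g(y')-g(y),y')$ lies in $\Sigma$ and has $f'\ne0$. Hence $g$ is constant near $y$, and $y'\in f(x_0)+\Sigma_n$. So this closed set is also open, and $g$ is constant on $\mathbb R$. Then $X$ and $Y$ are independent, and $f$ is constant on $\Sigma_x$. Since $x_0$ is not isolated in $\Sigma_x$, this contradicts $f'(x_0)\neq0$. ∎

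To pass from local to global statements, call an open set a *double product* if it is a product set in both charts $(x,n)$ and $(y,m)$. Its connected components are again double products. Call a curve $\{n=n_1\}$ *shared* if $m$ is constant on it. Below, constant functions count as periodic.

**Lemma 17.** Let $U$ be a connected double product that meets $\Omega$ and on which $P$ has a positive continuous density.

- (a) We have $U=\{n\in J\}$ for an open interval $J$, and each boundary curve of $U$ is shared.
- (b) If a shared curve exists, then it is unique, $f$ and $g$ are diffeomorphisms of $\mathbb R$, and $f'$ is not periodic.

**Proof.** (a) Write $U=\{x\in I,\ n\in J\}=\{y\in K,\ m\in H\}$ with open intervals. On an open boundary arc of $U$ along which $y$ is strictly monotone, we have $y\in K$. So $m$ is an endpoint of $H$ and is constant on the arc.

If $x_1$ is a finite endpoint of $I$, it follows that $g'=0$ on $f(x_1)+J$. As $U$ meets $\Omega$, this shows that $J=\mathbb R$ forces $I=\mathbb R$.

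Now let $n_1$ be a finite endpoint of $J$. The same observation gives $f'(x)g'(f(x)+n_1)=1$ for all $x\in I$ with $f'(x)\ne0$. These $x$ form a non-empty set that is open and closed in $I$, so the identity holds on $I$. At a finite endpoint $x_1$ of $I$ it would contradict $g'(f(x_1)+n_1)=0$. Hence $I=\mathbb R$ and the curve is shared.

(b) The identity $g(f(x)+n_1)=x-m_1$ shows that $f'$ has no zero and that $f$ is unbounded at both ends. So $f$ and $g$ are diffeomorphisms.

Suppose that $f(x+T)=f(x)+T'$ with $T\ne0$. Then $g(y+T')=g(y)+T$, so the shift by $(T,T')$ preserves $n$ and $m$. The log-densities $\xi$ of $X$ and $\eta$ of $Y$ then satisfy
$$\xi(x+T)-\xi(x)=\eta(y+T')-\eta(y)\quad\text{on }U.$$
Both sides must be constant, contradicting the integrability of $e^\xi$. A second shared curve would give $f(x+m_2-m_1)+n_2=f(x)+n_1$, which has just been excluded. ∎

We can now classify $P$. Near each point of $\Sigma\cap\Omega$, its log-density is
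$$L=\xi(x)+\nu(n)=\eta(y)+\mu(m)$$
with $C^2$ terms. In the coordinates $(x,y)$,
$$L_{yy}=\nu'',\qquad L_{xx}=\mu'',\qquad L_{xy}=-\nu''f'=-\mu''g'.\tag{10}$$
These are the identities from which Hoyer et al. (2009) start.

**Case A: $L_{xy}\neq0$ at some $z\in\Sigma\cap\Omega$.** Near $z$, put
$$\ell=\log|L_{xy}|=\log|f'|+\log|\nu''|=\log|g'|+\log|\mu''|.$$
By Lemma 14, all four terms are $C^2$. Differentiating gives
$$\frac{\ell_{xy}}{L_{xy}}=\frac{(\log|\nu''|)''}{\nu''}=\frac{(\log|\mu''|)''}{\mu''}.$$
This is a function of $n$ alone and of $m$ alone, so it equals a constant $c$. The Hessian of $\ell-cL$ therefore vanishes. For suitable $d_1,d_2$, the function $\ell-cL-d_1x-d_2y$ is constant near $z$.

Consider all points near which $P$ has a positive $C^2$ density, $L_{xy}\ne0$, and this same function is constant. In either chart, these requirements split into one requirement on each coordinate. The points thus form a double product. Let $U$ be its component containing $z$. By Lemma 17, $U=\{n\in J\}$.

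On $U$ we have $\log|\nu''|=c\nu+d_2n+\text{const}$, so $\nu'''=(c\nu'+d_2)\nu''$. Integrating, and arguing likewise for $\mu$, gives constants $e_1,e_2$ with
$$L_{xx}=\tfrac c2L_x^2+d_1L_x+e_1,\qquad L_{yy}=\tfrac c2L_y^2+d_2L_y+e_2.\tag{11}$$

*There is no shared curve.* Insert $L_x=\xi'-\nu'f'$ and $L_{xx}=\xi''+\nu''f'^2-\nu'f''$ into the first equation of (11), and eliminate $\nu''$ with the second. Since $\nu'$ ranges over an interval, we may compare its coefficients. For all $x\in\mathbb R$,
$$f''/f'=c\xi'+d_1+d_2f',\qquad\xi''=\tfrac c2\xi'^2+d_1\xi'+e_1-e_2f'^2 .$$
Put $\delta_i=d_i^2-2ce_i$. Differentiating the first identity and using the second gives
$$(f''/f')'-\tfrac12(f''/f')^2=\tfrac12(\delta_2f'^2-\delta_1).$$
For $\phi=1/f'$ this reads $\phi'^2-2\phi\phi''=\delta_2-\delta_1\phi^2$. Differentiating again gives $\phi'''=\delta_1\phi'$.

If a shared curve existed, $f$ would be onto $\mathbb R$, so $\int dx/|\phi|$ would diverge at both ends. Since $\phi$ has no zero, it would be constant if $\delta_1\ge0$. It is periodic if $\delta_1<0$. Both contradict Lemma 17(b). So no curve is shared, and $U=\mathbb R^2$.

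*Solving (11).* The functions $\nu''$ and $\mu''$ have no zeros, so both are negative by integrability.

Suppose that $c\ne0$. A non-constant solution of $v'=\tfrac c2v^2+d_iv+e_i$ on all of $\mathbb R$ must stay between two real roots of the right side, since otherwise it blows up. As $\nu'$ and $\mu'$ decrease, $c>0$ and $\delta_1,\delta_2>0$. The function $R=e^{-cL/2}$ satisfies
$$R_{xx}=d_1R_x-\tfrac12ce_1R,\qquad R_{yy}=d_2R_y-\tfrac12ce_2R,$$
and each equation has distinct real characteristic roots. Thus $R$ is the exponential of a linear function times $c_0+c_1u+c_2w+c_3uw$. Positivity gives $c_i\ge0$, and $L_{xy}\ne0$ gives $c_0c_3\ne c_1c_2$. This is type III.

Suppose that $c=0$, so that $L_{xy}=Ce^{d_1x+d_2y}$ with $C\neq0$. If $d_1=d_2=0$, the Hessian of $L$ is constant, which is type I. Otherwise assume by symmetry that $d_2\ne0$. Then
$$L=by-A(x)e^{d_2y}+A_0(x),\qquad A>0,\qquad-d_2A'=Ce^{d_1x}.$$
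Positivity of $A$ forces $d_1\ne0$ and $A=c_2+c_3e^{d_1x}$ with $c_2\ge0$ and $c_3>0$. The first equation of (11) gives $A_0=ax-c_1e^{d_1x}+\text{const}$, and $L_{xx}<0$ gives $c_1\ge0$. This is type II.

**Case B: $L_{xy}=0$ on $\Sigma\cap\Omega$.** This set is open by Lemma 15 and non-empty by Lemma 16. By (10), $L=ax+by+\text{const}$ near one of its points $z$. The points near which $P$ has a density that is a positive multiple of $e^{ax+by}$ form a double product. Its component containing $z$ is not $\mathbb R^2$, by integrability. By Lemma 17, it is one side of the unique shared curve $\{n=n_1\}$. In particular,
$$\xi(x)=ax+bf(x)+\text{const}\qquad\text{on }\mathbb R.\tag{12}$$

Suppose that $\Sigma_n$ has a point $n_2$ on the other side. The curve $\{n=n_2\}$ lies in $\Sigma$ and is not shared. Since $f'g'$ has no zeros, the curve meets $\Omega$. The same argument gives coefficients $a',b'$ on that side, again satisfying (12). As $f$ is not affine, $b'=b$. But $e^{bn}$ is not integrable on both half-lines. Hence $P$ is of type IV with $F=f+n_1$.

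**Atoms.** We return to the general case. We have shown that $P(\cdot\mid\mathcal C)$ is of one of the four types. In particular, $f$ and $g$ are strictly monotone, and the non-atomic parts of $P_x$ and $P_y$ have positive densities.

If $x_1$ were an atom of $P_x$, the restriction of $P$ to the line $x=x_1$ would have a non-zero non-atomic part. By Lemma 12(a), at almost every point of this line $y$ or $m$ belongs to a countable set. Both functions are injective on the line, a contradiction. So $P_x$ has no atoms, and likewise $P_y$ has none.

Suppose that $n_2$ is an atom of $P_n$. By Lemma 12(a), the $C^1$ function $x-g(f(x)+n_2)$ takes values in a countable set for Lebesgue-almost every $x$. It is therefore constant, and $\{n=n_2\}$ is shared. This is impossible in Case A. In Case B, the restriction of $P$ to this curve is proportional to $e^{ax+by}dx$ by (12), and to $e^{ax+by}dy$ by symmetry. So $f'$ is constant, contradicting Lemma 17(b).

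Hence $\mathbb P(\mathcal C)=1$, and $P$ itself is of one of the four types. ∎

### A.3 Proof of Theorem 7

Suppose that the current system generates $\mathcal L(X_B)$, as it does at the start.

**Removals give valid orders.** Let $k$ be removable. In case (a), the substitution changes no equation on the support. Afterwards no other equation involves $X_k$. So the new system generates $\mathcal L(X_{B\setminus\{k\}})$, and $N_k$ is independent of $X_{B\setminus\{k\}}$.

In case (b), the set $\Sigma_B$ is a union of full lines in the direction $x_k$. On it, $h_j=\bar h_j+a_jx_k$ and $v_j=\bar v_j$. Reveal the variables $X_j$, $j\in B\setminus\{k\}$, in increasing order. Given $X_{B_{<k}}$, the variable $X_k$ is Gaussian with mean $h_k$ and precision $1/v_k$. A later non-Gaussian node leaves this conditional law unchanged. For a later Gaussian node, Bayes' formula shows that (4) gives its conditional law given the revealed variables, followed by the new conditional law of $X_k$. The final precision is (3).

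In both cases, the new equations form a system for $\mathcal L(X_{B\setminus\{k\}})$. The recorded equation has a $C^2$ mechanism and a residual that is independent of $X_{B\setminus\{k\}}$. After $p$ removals the residuals are jointly independent, so the order is valid.

**Valid orders give removals.** Let $\pi$ be valid, with every exceptional edge pointing forward. Let $B$ be an initial segment of $\pi$ with last element $k$. Then
$$X_k=g(X_{B\setminus\{k\}})+M,$$
where $g$ is $C^2$ and $M$ is independent of $X_{B\setminus\{k\}}$. We show that $k$ is removable. We go through the nodes $j\in B$ with $j>k$ in decreasing order, writing $S=B_{<j}\setminus\{k\}$.

*Case 1: $M$ is Gaussian.* The induction hypothesis is that $X_k$ given $(X_S,X_j)$ is Gaussian with variance at least $\operatorname{var}M$. It holds for the largest $j$. For almost every $s$, apply Lemma 13 to $(X_k,X_j)$ given $X_S=s$.

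- If $j$ is not Gaussian, part (b) shows that the pair is independent. So $f_j$ is constant in $x_k$ for almost every $s$. Since every edge is active, $k\notin\mathbf{PA}_j$.
- If $j$ is Gaussian, part (a) shows that the pair is jointly Gaussian. Thus $\partial_kv_j=\partial_k^2h_j=0$ almost surely, and by continuity on $\Sigma_B$.

In either event, $X_k$ given $X_S$ is Gaussian with variance at least $\operatorname{var}M$, which continues the induction. At its end, $X_k$ given $X_{B_{<k}}$ is Gaussian, so $k$ is a Gaussian node. The computation with (4) above shows that the conditional precision of $X_k$ given $X_{B\setminus\{k\}}$ is the expression in (3). It equals $1/\operatorname{var}M$ almost surely, hence on $\Sigma_B$. So condition (b) holds.

*Case 2: $M$ is not Gaussian.* The induction hypothesis is that $X_k=g_j(X_S,X_j)+M$ almost surely, with $g_j\in C^2$. We claim that $X_k$ and $X_j$ are independent given $X_S$. For Gaussian $j$ this follows from Lemma 13(b).

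For non-Gaussian $j$, it suffices to show that $k\notin\mathbf{PA}_j$. Suppose otherwise. The set $S$ satisfies (1) for the edge $k\to j$. By Lemma 12(a), $M$ almost surely avoids its atoms on $\mathcal C$. The measure $\mathbb P(X_k\in\cdot,\ \mathcal C\mid X_S=s)$ is therefore dominated by a mixture of translates of a non-atomic measure, and has no atoms.

It follows that for almost every $s$ with $\mathbb P(\partial_kf_j(X)\ne0,\ \mathcal C\mid X_S=s)>0$, the conditional model $X_k\to X_j$ is non-degenerate. It has the backward mechanism $g_j(s,\cdot)$. By Theorem 3 it is of type II, III or IV, because $N_j$ is not Gaussian. So $k\to j$ is exceptional. This is impossible, since $k$ comes after $j$ in $\pi$. The claim follows.

By the claim, $g_j(s,\cdot)$ is constant on the conditional support of $X_j$, for almost every $s$. This support contains the point $\psi(s)$, where $\psi=0$ for Gaussian $j$ and $\psi=f_j+n_j$ otherwise. Hence
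$$X_k=g_j(X_S,\psi(X_S))+M,$$
which continues the induction.

At its end, $X_k-M$ is a function of $X_{B_{<k}}$. So $k$ is not Gaussian, and $M$ equals $N_k$ up to a constant. We have also seen that $k$ has no non-Gaussian child in $B$. For Gaussian $j>k$, the claim shows that $h_j$ and $v_j$ are constant in $x_k$ on the support of $X_k$ given $X_S=s$, for almost every $s$. This support contains $f_k(s)+n_k$. So condition (a) holds almost surely, and by continuity on $\Sigma_B$.

In both cases $k$ is removable. Induction over the initial segments of $\pi$ proves the equivalence in part 1. Uniqueness of the mechanisms is Lemma 12(b).

**Identifiability.** If some valid order is not a topological order of $\mathcal G_0$, the corresponding graph does not contain $\mathcal G_0$. Conversely, suppose that every valid order is topological for $\mathcal G_0$. Any competing model then has an order in common with the true model. By Lemma 12(b), its graph contains every active edge, and hence $\mathcal G_0$. Part 2 now follows from part 1. ∎

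### A.4 Proof of Corollary 8

For part 1, Theorem 7 gives a sequence of removals in which some node is removed before one of its children. Let $k$ be the first such node, and let $B$ be the set from which it is removed. The earlier removals only deleted sinks. So $B$ is closed under taking parents and carries the original equations. Condition (a) of Definition 6 would force $\partial_kf_j(X)=0$ almost surely on $\mathcal C$ for each child $j\in B$, contradicting activity. Hence condition (b) holds, which is the assertion.

Under the hypothesis of part 2, no edge is exceptional and no child is Gaussian. So part 1 gives identifiability.

For part 3, type IV is excluded by positivity. Types I–III are smooth and reversible, so they solve the differential equation of Hoyer et al. (2009). A violation of that equation requires a non-constant mechanism, so a restricted model has no exceptional edge. If $B$ and $k$ were as in part 1, take a child $j\in B$ and $S=B_{<j}\setminus\{k\}$. By the computation with (4), the pair $(X_k,X_j)$ given $X_S=s$ would be jointly Gaussian for almost every $s$. This too is excluded in a restricted model. ∎

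### A.5 Proof of Proposition 10

Call a non-empty set $A\subseteq\{1,\dots,p\}$ an *end segment* if it has the form $\{1,\dots,k\}$ or $\{k,\dots,p\}$. There are $2p-1$ of them. We construct a curve of covariance matrices $\Gamma(t)$ whose constant principal minors are exactly those indexed by end segments.

A linear combination of the matrices $1_A1_A^\top$ over end segments has entries
$$H_{ij}=\sum_{k\ge j}\alpha_k+\sum_{2\le k\le i}\beta_k\qquad(i\le j).$$
If $H=0$, taking $i=1$ and then $j=p$ shows that all coefficients vanish. So these matrices are linearly independent. Every such $H$ also satisfies
$$H_{ij}-H_{jj}-H_{il}+H_{jl}=0\qquad(i<j<l).$$
For any other non-empty $A$, there are $i<j<l$ with $1_A(i)=1_A(l)\neq1_A(j)$. The matrix $1_A1_A^\top$ violates the last identity, so it is not in the span.

At $\Gamma=(1-\varepsilon)I+\varepsilon\mathbf 1\mathbf 1^\top$, the gradient of $\log\det\Gamma_A$ is $\Gamma_A^{-1}$, padded with zeros. After its off-diagonal entries are divided by $-\varepsilon$, it converges to $1_A1_A^\top$ as $\varepsilon\to0$. Fix a small $\varepsilon>0$. The gradients for the end segments are then independent, and no other gradient lies in their span.

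Fixing the minors of the end segments thus defines a smooth manifold near $\Gamma$. Every other principal minor has a non-zero differential on its tangent space. Choose a tangent vector outside the finitely many kernels, and a smooth curve $\Gamma(t)$, $t\in\mathbb R$, in the manifold that has this tangent and stays close to $\Gamma$.

Let $X_0$ be Cauchy, and let $(X_1,\dots,X_p)$ given $X_0=t$ have law $\mathcal N(t\mathbf 1,\Gamma(t))$. Conditional variances are ratios of successive principal minors. An order that starts with 0 is therefore valid exactly when all initial segments of its remaining nodes are end segments. This leaves $(0,1,\dots,p)$ and $(0,p,\dots,1)$.

In the first order, the mechanisms are
$$f_j=x_0+\sum_{1\le i<j}b_{ji}(x_0)(x_i-x_0),$$
where the $b_{ji}$ are positive with sum less than one. So the graph is complete and all edges are active. No edge is exceptional, since every child is Gaussian.

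By Theorem 7, the non-Gaussian node 0 keeps the equation $X_0=N_0$ in every valid order, so it is independent of its predecessors. It depends on each $X_j$, because $X_j$ has conditional mean $X_0$. Hence every valid order starts with 0. ∎
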